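# Equilibrium Multiplicity in Strategic Repayment Networks: How Many Freezes Two Cautious Banks Can Sustain

Claude

*Autonomous unpublished manuscript*

*Working Paper, January 2027*

*Banks that raise reserves after missed receipts can sustain several settlement outcomes on one network. We ask how many, in the repayment model of El Kaissi (2026a). There are $n$ banks, each with a chain of obligations to an outside creditor, and reserve sensitivities are capped at a constant in $(0,1)$. If one bank has a positive sensitivity and $n\ge3$, the maxima are exactly $2n-3$ isolated and $n-1$ stable equilibria. If two banks do, the maxima are asymptotic to $3^{n-4}$ and $\binom{n-4}{\lfloor (n-4)/2\rfloor}$, however small the cap. No network has more than $3^n$ isolated equilibria. For $n\ge5$ and suitable, very unequal balance sheets, exchanging two links at fixed totals raises the count from three to $3^{n-4}+2$. Even with only two such banks, it is NP-hard to decide whether one named bank can pay in full while another pays nothing.*

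*(JEL C62, C72, D85, G01, G21)*

*Keywords:* financial networks; strategic repayment; multiple equilibria; partial freezes; Sperner theory.

## I. Introduction

One set of balance sheets can support many patterns of payment. In El Kaissi (2026a), a bank that misses a pound of receipts wants $\nu_i$ more pounds in reserve. Bank-level data then decide whether full settlement and a complete freeze are both equilibria. The outcomes in between depend on the links: in a four-bank example, rewiring at fixed totals raises the number of equilibria from three to nine. We study how far that effect can go.

Copies of the example give $3^{n/2}$ equilibria on $n$ banks, of which $2^{n/2}$ are stable. These rates look natural. A bank cannot owe itself, so a feedback loop needs two banks, and a weak reserve response can sustain a loop only if nearly all its cash comes back. We show that both exponents can be doubled, using only two banks with $\nu_i>0$. We call such banks *responsive*.

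Table 1 gives the maxima. It assumes that every bank has a chain of obligations to an outside creditor and that all sensitivities are at most a fixed $\bar\nu\in(0,1)$.

**Table 1.** Maximum number of equilibria with $n\ge3$ banks

| Responsive banks | Isolated equilibria | Stable equilibria |
|---|---|---|
| None | $1$ | $1$ |
| At most one | $2n-3$ | $n-1$ |
| At most two | $(1+o(1))\,3^{n-4}$ | $(1+o(1))\binom{n-4}{\lfloor (n-4)/2\rfloor}$ |
| At most $k$, for fixed $k\ge2$ | $\Theta(3^n)$ | $\Theta(2^n/\sqrt n)$ |

The first row is the known contraction case. The second responsive bank turns linear growth into exponential growth. All further responsive banks together can add at most a factor of 81 to the maximum number of isolated equilibria.

The extremal networks have two dealers, two correspondents and $n-4$ clients. In one family, exchanging two links moves the number of equilibria from exactly three to exactly $3^{n-4}+2$. Every bank's totals, cash and reserve parameters stay the same. In a second family, any half of the clients can be the frozen half in a stable equilibrium. This family also shows that locating partial freezes is NP-hard when all links are known. These are worst cases, with bank sizes that differ by factors exponential in $n$.

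The model extends the clearing rule of Eisenberg and Noe (2001). Massai, Como and Fagnani (2022) describe the equilibria of clipped-affine networks in the non-expansive case, and Jackson and Pernoud (2024) tie self-fulfilling defaults to cycles. El Kaissi (2026b, 2026c) studies which equilibria survive network sampling and how liquidity commitments remove freezes. We know of no earlier determination of the maximum number of equilibria in this model.

The closest counting results concern neural and Boolean networks. Cheng, Lin and Shih (2006) obtain $3^n$ equilibria, $2^n$ of them stable, from strong self-excitation at every unit. Payment networks exclude self-excitation. Aracena, Richard and Salinas (2017) embed the fixed points of a monotone Boolean network in the cube on a feedback vertex set and apply a Sperner-type theorem. Curto and Morrison (2016) use antichains for symmetric threshold-linear networks. Our bounds on stable equilibria follow this approach, using the forbidden-subposet theorems of Boehnlein and Jiang (2012) and Methuku and Pálvölgyi (2017). In our extremal networks every cycle passes through one of two dealers, so a Boolean network on the same graph would have at most four fixed points.

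The constructions borrow two ideas. Successive units can fold a low-dimensional input into exponentially many regions (Montúfar et al. 2014; Telgarsky 2016). Negation can be simulated monotonically on inputs with a fixed number of ones (Berkowitz 1982). The task here is to close such a circuit into an equilibrium with nonnegative liabilities and almost no amplification.

## II. The Model

### A. Payment links and the repayment rule

There are $n$ banks and an outside creditor that makes no payments. Bank $i$ owes $L_{ij}\ge0$ to bank $j$, with $L_{ii}=0$. Its total obligation, including outside debt, is $\bar p_i>0$, and its claims are $\bar z_i=\sum_jL_{ji}$. The $n\times n$ matrix $\Pi_{ij}=L_{ij}/\bar p_i$ has row sums at most one.

Bank $i$ has opening cash $e_i\in\mathbb R$ and pays a fraction $s_i\in[0,1]$ of each obligation early. It receives $z_i=\sum_jL_{ji}s_j$ and wants to retain $h_i+\nu_i(\bar z_i-z_i)$, where $h_i,\nu_i\ge0$. El Kaissi (2026a) derives this target from optimal reserve choice, and any pair $h_i>0$, $\nu_i\ge0$ arises from that paper's primitives. The best-response map is

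$$
B(s)=\operatorname{clip}(g+Ms),\qquad M_{ij}=\frac{(1+\nu_i)L_{ji}}{\bar p_i},\qquad g_i=\frac{e_i-h_i-\nu_i\bar z_i}{\bar p_i}, \tag{1}
$$

where clip projects each coordinate onto $[0,1]$. An equilibrium is a fixed point of $B$. Mechanical clearing is the case $h=\nu=0$. Vectors are ordered componentwise and $\rho$ denotes spectral radius.

**Assumption 1** (Leakage and moderate sensitivity). *Every bank has a chain of obligations to the outside creditor, so $\rho(\Pi)<1$. All sensitivities satisfy $\nu_i\le\bar\nu$ for a fixed $\bar\nu\in(0,1)$.*

The first part makes mechanical clearing unique. The margin-window and rewiring examples of El Kaissi (2026a) satisfy both parts, with sensitivities of about $0.29$ and $0.14$.

### B. Regimes and stability

Let $K=\{i:\nu_i>0\}$ be the responsive banks and $O$ the remaining, *ordinary* banks. The *regime* of a profile $s$ is the partition into the sets $\mathcal Z(s)$, $\mathcal I(s)$ and $\mathcal F(s)$ of banks with zero, interior and full repayment.

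**Definition 2** (Isolated and stable equilibria). An equilibrium is *isolated* if some neighbourhood contains no other equilibrium. It is *stable* if iteration of $B$ converges to it from every profile in some neighbourhood.

Stable equilibria are isolated. We count isolated equilibria because degenerate parameters can produce a continuum.

## III. Responsive Banks and Equilibrium Multiplicity

### A. The maximum number of equilibria

Consider all $n$-bank networks that satisfy Assumption 1 and have at most $k$ responsive banks. Let $E_k(n)$ be the largest number of isolated equilibria among them and $S_k(n)$ the largest number of stable equilibria.

**Proposition 3** (Sharp multiplicity bounds). *Fix $\bar\nu\in(0,1)$.*

*(i) For $n\ge3$, $E_1(n)=2n-3$ and $S_1(n)=n-1$.*

*(ii) As $n\to\infty$,*

$$
E_2(n)=(1+o(1))\,3^{n-4},\qquad S_2(n)=(1+o(1))\binom{n-4}{\lfloor (n-4)/2\rfloor}.
$$

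*(iii) For $k\ge2$ and $n\ge5$, $3^{n-4}+2\le E_k(n)\le3^n$. For fixed $k\ge2$, $S_k(n)=\Theta(2^n/\sqrt n)$.*

The next two lemmas drive the upper bounds, and Section IV supplies the networks. Appendix A contains all proofs.

### B. Order and return flows

**Lemma 4** (The order of equilibria). *Under Assumption 1, let $s$ and $s'$ be equilibria.*

*(i) Each regime contains at most one isolated equilibrium. A totally ordered set contains at most $2n+1$ isolated equilibria.*

*(ii) $s\le s'$ if and only if $s_K\le s'_K$.*

*(iii) If $s$ is stable, then $s\le s'$ if and only if $\mathcal F(s)\subseteq\mathcal F(s')$, and $s\ge s'$ if and only if $\mathcal Z(s)\subseteq\mathcal Z(s')$.*

The stable equilibria thus form a family of sets whose inclusion order can be drawn in $|K|$ dimensions. This restriction produces the factor $1/\sqrt n$.

Now suppose $K=\{a,b\}$. For $X\subseteq O$, define

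$$
r^a=(I-\Pi_{OO})^{-1}\Pi_{Oa},\qquad W_a(X)=\sum_{i\in X}\Pi_{ai}r_i^a, \tag{2}
$$

and define $r^b$ and $W_b$ likewise. If ordinary banks pass on all receipts, $r_i^a$ is the share of a pound paid by $i$ that reaches $a$ before it reaches $b$ or leaves the network. So $W_a(X)$ is the share of $a$'s payment that goes to $X$ and comes back without passing through $b$.

**Lemma 5** (Return flows). *Under Assumption 1, let $K=\{a,b\}$.*

*(i) Suppose two equilibria are incomparable and $X\subseteq O$ contains every ordinary bank at which they differ. Then $W_a(X)\ge1/(1+\nu_a)$ and $W_b(X)\ge1/(1+\nu_b)$.*

*(ii) Give each bank in a set $H\subseteq O$ one of $q\ge2$ labels, and let $X$ be the banks with the first label. At most $q^{|H|-2}$ labellings have both $W_a(X)>1/2$ and $W_b(X)>1/2$.*

The lemmas explain the exponent $n-4$. To generate many incomparable equilibria, both responsive banks must be interior, which removes two banks from the count. Each must also get most of its payment back through interior banks, which removes the equivalent of two more.

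### C. The role of partial payment

**Proposition 6** (All-or-nothing equilibria). *Among $n$-bank networks that satisfy Assumption 1 and have at most $k$ responsive banks, the maximum number of equilibria in $\{0,1\}^n$ is $2^{\min\{k,\lfloor n/2\rfloor\}}$.*

Pairs are therefore optimal for all-or-nothing outcomes. The faster growth in Proposition 3 requires banks that pay part of what they owe. Proposition 9 shows that four such banks suffice.

## IV. Rewiring and Partial Freezes

### A. Dealer networks

Use centred fractions $2s_i-1\in[-1,1]$ and write $\sigma(u)=\max\{-1,\min\{1,u\}\}$. A *dealer system* has one or two dealers $x_a$, a correspondent $v_a$ for each dealer, and clients $y_1,\dots,y_N$. Their responses are

$$
v_a=\sigma(x_a),\qquad x_a=\sigma(v_a+\varepsilon f_a),\qquad y_i=\sigma(u_i). \tag{3}
$$

Each $u_i$ is affine in the dealers and the earlier clients $y_1,\dots,y_{i-1}$, with nonnegative slopes. Each $f_a$ is affine and does not involve $x_a$. Its slope on $v_a$ is at least $-1$ and its other slopes are nonnegative. Neither $u_i$ nor $f_a$ depends on $\varepsilon\in(0,1)$.

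With two dealers, call (3) the *straight* wiring. The *crossed* wiring has $v_1=\sigma(x_2)$ and $v_2=\sigma(x_1)$, with all other responses unchanged.

**Lemma 7** (Balance sheets for dealer systems). *Fix a dealer system and $\nu\in(0,\bar\nu]$. The following hold for all sufficiently small $\varepsilon>0$.*

*(i) The responses (3) are those of a network in which dealers have sensitivity $\nu$, all other banks are ordinary, and every bank has positive cash, baseline reserve and outside debt.*

*(ii) With two dealers, the crossed wiring results from exchanging the creditors of two links of equal face value. This preserves $(\bar p_i,\bar z_i,e_i,h_i,\nu_i)$ for every bank.*

*(iii) If each $f_a+v_a$ depends only on clients, then every equilibrium of (3) with $|u_i|>1$ for all $i$ is stable.*

Both of our two-dealer networks use the client responses

$$
u_i=3\cdot4^i\,x_1+12^i\,x_2+\sum_{j<i}\bigl(12^{i-j}-3\cdot4^{i-j}\bigr)y_j. \tag{4}
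$$

All slopes are nonnegative. Put $P=\sum_j4^{-j}y_j$ and $Q=\sum_j12^{-j}y_j$, so that $|P|<1/3$ and $|Q|<1/11$. If $(x_1,x_2)=(P,-Q)$, the terms with $j<i$ cancel and

$$
u_i=2y_i+\theta_i,\qquad \theta_i=\sum_{j>i}\bigl(3\cdot4^{i-j}-12^{i-j}\bigr)y_j,\qquad |\theta_i|<1-\tfrac1{11}. \tag{5}
$$

Each client then acts as if its own payment returned to it doubled. It remains to make the dealers choose $(P,-Q)$.

### B. One exchange of links

Set

$$
f_1=-v_1+x_2+P+Q,\qquad f_2=v_2+Q. \tag{6}
$$

Dealer 2's loop through its correspondent has gain $1+\varepsilon$. Its interior solution therefore falls when clients pay more, which supplies the minus sign in $x_2=-Q$.

**Proposition 8** (From three equilibria to $3^{n-4}+2$). *Let $n\ge5$, $N=n-4$ and $\nu\in(0,\bar\nu]$. For sufficiently small $\varepsilon$, the network given by (4) and (6) has exactly three equilibria under the crossed wiring and exactly $3^{n-4}+2$ under the straight wiring. Under both wirings, zero and full payment are equilibria and full payment is the unique mechanical clearing vector.*

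A test that uses only bank-level data, such as the freeze margin $\max_i g_i$ of El Kaissi (2026a), gives the same reading for the two wirings.

### C. Stable partial freezes

A loop with gain above one is unstable, so stable freezes need another source for the minus sign. Fix $1\le r\le N-1$, put $\Sigma=\sum_jy_j-(N-2r)$, and set

$$
f_1=-v_1+\Sigma+P,\qquad f_2=-v_2+\Sigma-Q. \tag{7}
$$

Every client slope is at least $11/12$. When $r$ clients pay nothing and the rest pay in full, $\Sigma$ vanishes and leaves $-Q$ behind.

**Proposition 9** (Any $r$ clients can freeze). *Let $n\ge6$, $N=n-4$, $1\le r\le N-1$ and $\nu\in(0,\bar\nu]$. Take $\varepsilon$ sufficiently small in the network given by (4) and (7). Under the straight wiring, for every set of $r$ clients there is a stable equilibrium in which those clients pay nothing and all other clients pay in full. Zero and full payment are also equilibria, and full payment is the unique mechanical clearing vector. If $N=2r$, the crossed wiring has exactly three equilibria.*

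**Remark 10** (Robustness and scale). In the $3^{n-4}$ intermediate equilibria of Proposition 8 and the $\binom Nr$ freezes of Proposition 9, no bank is at a clipping threshold. The matrix $I-M_{\mathcal I\mathcal I}$ is then invertible, since a null vector would give a segment of equilibria. These equilibria therefore survive all sufficiently small changes in the parameters. Fine scales are nevertheless unavoidable. By Lemma 4(ii), distinct equilibria give distinct points $(s_a,s_b)$ in the unit square, so two of exponentially many must be exponentially close.

**Corollary 11** (Locating a partial freeze). *Fix a rational $\nu\in(0,\bar\nu]$. The input is a network with rational data that satisfies Assumption 1 and has exactly two responsive banks, both with sensitivity $\nu$, together with two named banks. It is NP-hard to decide whether some equilibrium has the first named bank paying in full and the second paying nothing. The same holds if the equilibrium must be stable.*

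## V. Analytical Illustrations

Order six banks as Dealers 1 and 2, their correspondents, and Clients 1 and 2. With debtors in rows, let

$$
L=\begin{pmatrix}
0&0&12200&0&732&576\\
144&0&0&12200&732&1728\\
11856&0&0&0&0&0\\
0&12144&0&0&0&0\\
48&12&0&0&0&0\\
10&1&0&0&0&0
\end{pmatrix}.
$$

Outside debts are $(1492,196,344,56,1,1)$. Every bank has $h_i=1200$, the dealers have $\nu=1/4$, and the other banks are ordinary. Opening cash is

$$
e=(4178.25,\ 4141.125,\ 1200,\ 1200,\ 498.5,\ 54).
$$

This is the system (4) and (6) with $N=2$ and $\varepsilon=0.012$. Besides zero and full payment, it has one equilibrium for each of the nine client regimes (Table 2).

**Table 2.** Intermediate equilibria of the six-bank network

| Client 1 | Client 2 | Dealer 1 | Dealer 2 |
|---|---|---|---|
| 0 | 0 | 0.344 | 0.545 |
| 0 | 1/2 | 0.375 | 0.542 |
| 0 | 1 | 0.406 | 0.538 |
| 1/6 | 1 | 0.448 | 0.524 |
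| 1/2 | 1/2 | 0.500 | 0.500 |
| 5/6 | 0 | 0.552 | 0.476 |
| 1 | 0 | 0.594 | 0.462 |
| 1 | 1/2 | 0.625 | 0.458 |
| 1 | 1 | 0.656 | 0.455 |

*Notes.* Entries are repayment fractions, rounded for the dealers. Each correspondent pays the same fraction as its dealer.

Exchanging the creditors of the two links of 12,200 leaves only the uniform profiles $0$, $1/2$ and $1$.

Each further client in Proposition 8 triples the number of intermediate equilibria. With twenty banks, five copies of the four-bank example of El Kaissi (2026a) have 59,049 equilibria, of which 1,024 are stable. Proposition 8 gives 43,046,723 equilibria, and Proposition 9 gives another network with at least 12,870 stable ones. With one responsive bank, the maxima are 37 and 19.

## VI. Conclusion

Under leakage and moderate sensitivity, the largest possible number of isolated equilibria is linear in $n$ with one responsive bank. With two, it is within a constant factor of $3^n$. A single exchange of links can separate that extreme from a network with three equilibria and the same bank-level data.

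We have not determined the leading constants for three or more responsive banks, or the maxima when all banks have identical totals. When the number of responsive banks is unrestricted, our bounds on stable equilibria leave a gap between order $2^n/\sqrt n$ and $2^n$.

## Appendix A: Proofs

### A. Order and return flows

The upper bounds use only that $\nu_i=0$ outside $K$. We may therefore add ordinary banks to $K$ until it has exactly $k$ members.

Clipping is nondecreasing and one-Lipschitz. For equilibria $s$ and $s'$, the payment gaps $d_i=\bar p_i(s_i-s_i')^+$ thus satisfy

$$
d_i\le(1+\nu_i)\sum_j\Pi_{ji}d_j. \tag{A.1}
$$

Every principal submatrix $\Pi_{XX}$ has spectral radius below one, so $(I-\Pi_{XX})^{-1}=\sum_{m\ge0}\Pi_{XX}^m\ge0$.

*Proof of Lemma 4.* (i) The equilibria in a given regime are defined by linear equations and inequalities, so they form a convex set. A convex set with an isolated point is a singleton. Along an increasing sequence of profiles, each bank changes status at most twice. At most $2n+1$ regimes therefore occur.

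(ii) If $s_K\le s'_K$, then $d_K=0$ and (A.1) gives $d_O\le\Pi_{OO}^\top d_O$. Hence $d_O=0$. The converse is immediate.

(iii) Suppose $\mathcal F(s)\subseteq\mathcal F(s')$ and $\xi=(s-s')^+\ne0$. If $\xi_i>0$, then $s'_i<1$, and so $0<s_i<1$. Thus $s_i=(g+Ms)_i$ and $s'_i\ge(g+Ms')_i$, which gives $\xi_i\le(M\xi)_i$. For $0<\lambda\le1$ it follows that

$$
B_i(s-\lambda\xi)\le\operatorname{clip}(s_i-\lambda\xi_i)=s_i-\lambda\xi_i .
$$

Where $\xi_i=0$, the same inequality follows from monotonicity of $B$. All iterates from $s-\lambda\xi$ therefore stay below $s-\lambda\xi$. As $\lambda$ can be arbitrarily small, this contradicts stability. Hence $s\le s'$, and the converse is immediate.

The substitution $s\mapsto\mathbf 1-s$ preserves the clipped-affine form and the matrix $M$. It gives the statement for $\mathcal Z$. ∎

*Proof of Lemma 5.* (i) By Lemma 4(ii), we can name the equilibria so that $d_a>0$ and $d_b=0$. Multiply (A.1) by $r_i^a$ and sum over $i\in X$. Since $d$ vanishes on $O\setminus X$ and $\sum_{i\in O}\Pi_{ji}r_i^a=r_j^a-\Pi_{ja}$ for $j\in O$,

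$$
\sum_{i\in O}r_i^ad_i\le d_aW_a(X)+\sum_{j\in O}(r_j^a-\Pi_{ja})d_j .
$$

Hence $\sum_{j\in O}\Pi_{ja}d_j\le d_aW_a(X)$. Inequality (A.1) for bank $a$ now gives $d_a\le(1+\nu_a)d_aW_a(X)$. Exchanging the two equilibria gives the bound for $b$.

(ii) From $\Pi_{Oa}+\Pi_{Ob}\le(I-\Pi_{OO})\mathbf 1$ we get $r^a+r^b\le\mathbf 1$. The sets $H_a=\{i\in H:r_i^a>1/2\}$ and $H_b=\{i\in H:r_i^b>1/2\}$ are therefore disjoint. Write $\pi(Y)=\sum_{i\in Y}\Pi_{ai}$. Then

$$
W_a(X)\le\pi(X\cap H_a)+\tfrac12\bigl(1-\pi(H_a)\bigr).
$$

So $W_a(X)>1/2$ requires the first label to carry more than half of the $\pi$-weight of $H_a$. At most one label can do so. By symmetry, this event has probability at most $1/q$ under a uniform labelling. The corresponding event for $b$ depends only on $H_b$, so the two are independent. ∎

### B. Upper bounds in Proposition 3

*One responsive bank.* Let $K=\{a\}$. For $x\in\mathbb R$, let $\hat s(x)$ be a profile in which bank $a$ pays the fraction $\operatorname{clip}(x)$ and every ordinary bank best-responds. One exists by Brouwer's theorem. Inequality (A.1) holds on $O$ for the gaps between $\hat s(x)$ and $\hat s(x')$, and gives

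$$
d_O\le(I-\Pi_{OO}^\top)^{-1}\Pi_{aO}^\top\,\bar p_a(x-x')^+ .
$$

Hence $\hat s$ is uniquely defined, continuous and nondecreasing. It maps the zeros of

$$
G(x)=(g+M\hat s(x))_a-x
$$

bijectively to the equilibria, with continuous inverse $s\mapsto(g+Ms)_a$.

By monotonicity, finitely many points cut the line into open *pieces* on which the regime of $\hat s(x)$ is constant. Outside $[0,1]$, $G$ has slope $-1$. On a piece in $(0,1)$ whose set of interior ordinary banks is $J$, its slope is

$$
(1+\nu_a)\kappa(J)-1,\qquad \kappa(J)=\Pi_{aJ}(I-\Pi_{JJ})^{-1}\Pi_{Ja}.
$$

The series for the inverse shows that $\kappa$ is nondecreasing in $J$. Also $\kappa(J)\le\sum_{i\in J}\Pi_{ai}$, because $\Pi_{Ja}\le(I-\Pi_{JJ})\mathbf 1$. Call a piece *rising* if its slope is positive. A rising piece has $\sum_{i\in J}\Pi_{ai}>1/2$, so any two rising pieces share an interior ordinary bank.

Merge consecutive pieces into maximal closed runs of rising or of non-rising pieces. If there are $R$ rising runs, there are $R+1$ non-rising runs. Since $G$ is monotone on each run, each contains at most one isolated zero. So there are at most $2R+1$ isolated equilibria.

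Suppose a zero $x^*$ lies in the interior of a rising run. For $x$ slightly above $x^*$, we have $B(\hat s(x))\ge\hat s(x)$ and $\hat s_a(x)>\hat s_a(x^*)$. The iterates from $\hat s(x)$ are nondecreasing, so $\hat s(x^*)$ is not stable. Stable equilibria thus lie in non-rising runs and number at most $R+1$.

It remains to prove $R\le n-2$. As $n\ge3$, assume $R\ge2$. Choose a piece in each rising run, from left to right, and let $J_1,\dots,J_R$ be their sets of interior ordinary banks. Let $J'_m$ be the corresponding set for a non-rising piece between rising runs $m$ and $m+1$.

Monotonicity of $\kappa$ gives a bank $j_m\in J_m\setminus J'_m$ for each $m<R$. This bank pays in full on the piece of $J'_m$ and on all later pieces. So $j_1,\dots,j_{R-1}$ are distinct and lie outside $J_R$.

Monotonicity of $\kappa$ also gives a bank in $J_R\setminus J'_{R-1}$. In addition, $J_R$ shares a bank with $J_{R-1}$, and that bank belongs to $J'_{R-1}$ because $\hat s$ is monotone. Hence $|J_R|\ge2$. Counting ordinary banks gives $(R-1)+2\le n-1$. ∎

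*Isolated equilibria with two or more responsive banks.* The bound $E_k(n)\le3^n$ follows from Lemma 4(i), whose proof uses no assumption on the network.

Now let $K=\{a,b\}$ and define $\gamma>0$ by $1/(1+\bar\nu)=1/2+4\gamma$. Give each ordinary bank $i$ the weight $W_a(\{i\})+W_b(\{i\})$. The weights sum to at most two. Let $T$ consist of the $\lfloor\gamma(n-2)\rfloor$ lightest ordinary banks, so that $W_a(T),W_b(T)\le2\gamma$.

Call an equilibrium *recycling* if $a$ and $b$ are interior and both $W_a(\mathcal I\cap O)$ and $W_b(\mathcal I\cap O)$ exceed $1/2+\gamma$. We claim:

$$
\text{Non-recycling equilibria whose regimes agree outside }T\text{ are comparable.} \tag{A.2}
$$

Let $s$ and $s'$ be two such equilibria. If $a$ or $b$ is not interior, it pays the same in both, and Lemma 4(ii) makes them comparable. Otherwise we may suppose $W_a(\mathcal I(s)\cap O)\le1/2+\gamma$. The ordinary banks at which $s$ and $s'$ differ lie in $X=(\mathcal I(s)\cap O)\cup T$. Since $W_a(X)\le1/2+3\gamma<1/(1+\nu_a)$, Lemma 5(i) proves the claim.

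Lemma 5(ii), with $H=O$ and $q=3$, bounds the number of recycling regimes by $3^{n-4}$. Lemma 4(i) and (A.2) then give

$$
E_2(n)\le3^{n-4}+(2n+1)\,3^{n-|T|}=(1+o(1))\,3^{n-4}. \qquad ∎
$$

*Results on set families.* An *induced copy* of a poset is an injective image that preserves both comparability and incomparability, with the direction of each comparison. Fix a finite poset $\mathcal P$. Consider families of subsets of an $m$-element set, ordered by inclusion, that contain no induced copy of $\mathcal P$. We use two published theorems.

- **Boehnlein and Jiang (2012, Theorem 1.2).** If the Hasse diagram of $\mathcal P$ is a tree and its longest chain has $h\ge2$ elements, the largest such family has size $(h-1+o(1))\binom m{\lfloor m/2\rfloor}$.
- **Methuku and Pálvölgyi (2017).** For every $\mathcal P$ there is a constant $C_{\mathcal P}$ such that every such family has size at most $C_{\mathcal P}\binom m{\lfloor m/2\rfloor}$.

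We apply them to two standard posets of dimension theory (Dushnik and Miller 1941; Trotter 1992).

The *spider* has elements $\alpha_0,\dots,\alpha_3,\beta_1,\beta_2,\beta_3$. Its only strict relations are $\alpha_0<\beta_i$ and $\alpha_i<\beta_i$ for $i=1,2,3$. Its Hasse diagram is a tree and $h=2$. It has no induced copy in $\mathbb R^2$. In such a copy we could relabel so that the first coordinates of $\beta_1,\beta_2,\beta_3$ increase and the second coordinates decrease. As $\alpha_2\le\beta_2$ and $\alpha_2\not\le\beta_1$, the first coordinate of $\alpha_2$ would exceed that of $\beta_1$. Likewise its second coordinate would exceed that of $\beta_3$. Then $\alpha_2\ge\alpha_0$, a contradiction.

The *standard example* of order $k+1$ has elements $\alpha_i,\beta_i$ for $1\le i\le k+1$. Its only strict relations are $\alpha_i<\beta_j$ for $i\ne j$. It has no induced copy in $\mathbb R^k$. Each $i$ would need a coordinate in which $\alpha_i>\beta_i$, and two indices $i\ne j$ would share one. In that coordinate, $\alpha_i>\beta_i\ge\alpha_j>\beta_j\ge\alpha_i$, which is impossible.

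*Stable equilibria with $k$ responsive banks.* By Lemma 4(ii) and (iii), the sets $\mathcal F(s)$ of stable equilibria are distinct and are ordered exactly as the points $s_K\in\mathbb R^k$. They contain no induced standard example of order $k+1$. The theorem of Methuku and Pálvölgyi gives $S_k(n)=O(2^n/\sqrt n)$ for fixed $k$. ∎

*The leading constant for stable equilibria with two responsive banks.* Divide the stable equilibria into three classes.

The first class has $|\mathcal I|>2n^{2/3}$. Then $\mathcal F$ or $\mathcal Z$ has fewer than $n/2-n^{2/3}$ members, and either set determines the equilibrium by Lemma 4(iii). Hoeffding's inequality bounds the size of this class by $2^{n+1}\exp(-2n^{1/3})$.

The second class consists of the remaining non-recycling equilibria. They have at most $(n+1)^{2n^{2/3}}2^{n-|T|}$ regimes outside $T$. By (A.2) and Lemma 4(i), each accounts for at most $2n+1$ equilibria. The first two classes therefore have size $o(2^n/\sqrt n)$.

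The third class consists of recycling equilibria with $|\mathcal I|\le2n^{2/3}$. Let $H$ be the $\lceil n^{3/4}\rceil$ heaviest ordinary banks. Every other ordinary bank has weight at most $2n^{-3/4}$. The interior banks in $O\setminus H$ thus have total weight at most $4n^{-1/12}$, which is below $\gamma$ for large $n$. Since $H\setminus\mathcal F\supseteq H\cap\mathcal I$, both $W_a(H\setminus\mathcal F)$ and $W_b(H\setminus\mathcal F)$ exceed $1/2$. Lemma 5(ii) with $q=2$ leaves at most $2^{|H|-2}$ possibilities for $\mathcal F\cap H$.

Fix one of them. As $a,b\notin\mathcal F$, the sets $\mathcal F\setminus H$ are subsets of $O\setminus H$, which has $m=n-2-|H|$ elements. They are distinct and are ordered exactly as the points $(s_a,s_b)$, so they contain no induced spider. By the theorem of Boehnlein and Jiang and Stirling's formula, the third class has size at most

$$
2^{|H|-2}(1+o(1))\binom m{\lfloor m/2\rfloor}=(1+o(1))\,2^{n-4}\sqrt{\frac2{\pi n}}=(1+o(1))\binom{n-4}{\lfloor(n-4)/2\rfloor}.
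$$

All error terms depend only on $n$ and $\bar\nu$. ∎

### C. The dealer networks

*Proof of Lemma 7.* (i) In centred coordinates $t=2s-\mathbf 1$, the map (1) is $t\mapsto\sigma(2g+M\mathbf 1-\mathbf 1+Mt)$. Let $M$ be the slope matrix of (3), and choose $g$ to match its constant terms. The matrix $M$ is nonnegative with zero diagonal.

Define client weights backwards by $q_j=1+\sum_{i>j}q_iM_{ij}$, where $i$ and $j$ index clients. Give each dealer total obligation $1+\nu$, each correspondent $1+\nu/2$, and client $j$ the obligation $\eta q_j$. Choose $\eta>0$ so that $\eta\sum_{\text{clients }i}q_iM_{ia}<\nu/2$ for each dealer $a$. For all banks $i$ and $j$, set

$$
L_{ji}=\frac{\bar p_iM_{ij}}{1+\nu_i}.
$$

At $\varepsilon=0$, a correspondent owes $1$ to other banks, client $j$ owes $\eta(q_j-1)$, and a dealer owes less than $1+\nu$. Each amount is strictly below the bank's total obligation, and this remains true for small $\varepsilon>0$. Assign the remainder to the outside creditor. Finally set $e_i=h_i+\nu_i\bar z_i+\bar p_ig_i$, with $h_i>0$ large enough that $e_i>0$. These data reproduce $M$ and $g$ in (1).

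(ii) Each correspondent's only claim is the amount $1+\nu/2$ owed by its dealer. Exchanging these two claims preserves all totals, and hence $g$. It changes only the correspondents' rows of $M$, in the stated way.

(iii) From a start near the equilibrium, the first iterate is also near it and has every client exactly at its equilibrium value. While the clients stay there, a correspondent's next absolute deviation is at most its dealer's current one. A dealer's next absolute deviation is at most $1-\varepsilon$ times its correspondent's current one. The largest deviation never grows, so the clients do stay fixed. It also shrinks by the factor $1-\varepsilon$ every two steps. ∎

We use the following identity for $0<\varepsilon<1$, which is checked separately for $|x|<1$ and $x=\pm1$:

$$
x=\sigma\bigl((1-\varepsilon)x+\varepsilon c\bigr)\quad\Longleftrightarrow\quad x=\sigma(c). \tag{A.3}
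$$

*Proof of Propositions 8 and 9.* We treat the two straight wirings first and then both crossed wirings.

*Straight wiring with (6).* In equilibrium $v_a=x_a$. By (A.3), the dealer equations are

$$
x_1=\sigma(x_2+P+Q),\qquad x_2=\sigma\bigl((1+\varepsilon)x_2+\varepsilon Q\bigr).
$$

Their only solution with $|x_2|<1$ is $(x_1,x_2)=(P,-Q)$. By (5), the client equations then read $y_i=\sigma(2y_i+\theta_i)$, where $\theta_i$ depends only on later clients and $|\theta_i|<1$. This equation has exactly three solutions: $-1$, $-\theta_i$ and $1$. Solving in the order $i=N,\dots,1$ gives exactly $3^N$ equilibria.

If $x_2=1$, then $x_1=\sigma(1+P+Q)>0$. Induction on (4) gives $y_i=1$ for every $i$, and then $x_1=1$. The resulting full-payment profile satisfies all the equations. By symmetry, $x_2=-1$ gives exactly the zero-payment equilibrium. The total is $3^N+2$.

*Straight wiring with (7).* Let $y\in\{-1,1\}^N$ have exactly $r$ negative entries, so that $\Sigma=0$. Put $x_1=v_1=P$ and $x_2=v_2=-Q$. Then $f_1=f_2=0$, and the dealer and correspondent equations hold. By (5), $y_iu_i>1$ for every client. The profile is therefore an equilibrium, and it is stable by Lemma 7(iii).

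At full payment $\Sigma=2r\ge2$, so $f_1,f_2>0$. At zero payment $\Sigma=-2(N-r)\le-2$, so $f_1,f_2<0$. The client equations hold at both profiles by (4), so both are equilibria.

*Crossed wirings.* Take (6), or (7) with $N=2r$. The system has no constant terms, so it is symmetric under $t\mapsto-t$ and $t=0$ is an equilibrium. The profiles $t=\pm\mathbf 1$ are equilibria because the two wirings agree there.

Consider any equilibrium and put $\mu=\max\{|x_1|,|x_2|\}$. If $\mu=0$, then $t=0$. Otherwise, by symmetry, let dealer $b$ have $x_b=\mu>0$ and let $a$ be the other dealer. Induction on (4) bounds each $|y_i|$ by a constant multiple of $\mu$. Hence $|f_1|,|f_2|\le C\mu$ for a constant $C$ independent of $\varepsilon$.

Take $\varepsilon<1/C$. Then $x_a=\sigma(\mu+\varepsilon f_a)>0$. Both dealers are now positive, and (4) gives $y_i\ge\sigma(12\mu)\ge\mu$ for all $i$. Under (6), $f_1=P+Q>0$ and $f_2=x_1+Q>0$. Under (7), both $f_1$ and $f_2$ are at least $-\mu+\frac{11}{12}N\mu>0$. In either case,

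$$
\mu\ge x_a=\min\{1,\mu+\varepsilon f_a\}
$$

forces $x_a=\mu=1$, and so $t=\mathbf 1$. There are exactly three equilibria. In Section V, $|y_1|\le24\mu$ and $|y_2|\le192\mu$. We can take $C=22$, so $\varepsilon=0.012$ is small enough.

*Mechanical clearing.* The mechanical response is at least $B$, so it fixes full payment whenever $B$ does. Its fixed point is unique by Lemma 4(ii) with $K=\varnothing$. ∎

### D. Lower bounds in Proposition 3

Propositions 8 and 9, with $r=\lfloor N/2\rfloor$, give the lower bounds in (ii) and (iii).

For (i), take one dealer, its correspondent and $N=n-2$ clients, with

$$
f=-v+\frac1N\sum_jy_j,\qquad u_j=2(Nx-c_j),\qquad c_j=2j-1-N.
$$

Lemma 7 realises this system. By (A.3), equilibria correspond to the solutions of $Nx=\sum_j\sigma(u_j)$ in $[-1,1]$.

The intervals $[c_j-1,c_j+1]$ cover $[-N,N]$. When $Nx$ lies in the $j$th interval, earlier clients are at $1$ and later clients at $-1$. The equation becomes $Nx-c_j=\sigma(2(Nx-c_j))$, with solutions $Nx-c_j\in\{-1,0,1\}$. So $Nx$ ranges over the integers from $-N$ to $N$, which gives $2N+1=2n-3$ equilibria.

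At the $N+1=n-1$ interval endpoints, every client has $|u_j|\ge2$. These equilibria are stable by Lemma 7(iii). ∎

### E. All-or-nothing equilibria and computational hardness

*Proof of Proposition 6.* Lemma 4(ii) gives the bound $2^k$. For the bound $2^{\lfloor n/2\rfloor}$ we use the maximum-cut argument familiar from the paving of nonnegative matrices (see Berman et al. 1988). If $n=1$, then $M=0$ and the equilibrium is unique. Let $n\ge2$.

We have $\rho(M)\le(1+\bar\nu)\rho(\Pi)<2$. Slightly increase all off-diagonal entries of $M$ to obtain an irreducible matrix $A$ with zero diagonal and $\lambda=\rho(A)<2$. Let $\ell$ and $w$ be its positive left and right Perron vectors. The symmetric weights $c_{ij}=\ell_iA_{ij}w_j+\ell_jA_{ji}w_i$ satisfy $\sum_jc_{ij}=2\lambda\ell_iw_i$.

Let $U$ be a larger side of a maximum cut for these weights. Moving one bank cannot improve the cut, so $\sum_{j\in U}c_{ij}\le\lambda\ell_iw_i$ for every $i\in U$. Suppose two equilibria agree outside $U$, and put $\xi_i=|s_i-s'_i|/w_i$. From $|s-s'|\le A|s-s'|$ and $2\xi_i\xi_j\le\xi_i^2+\xi_j^2$,

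$$
\sum_{i\in U}\ell_iw_i\xi_i^2\le\frac12\sum_{i,j\in U}c_{ij}\xi_i\xi_j\le\frac\lambda2\sum_{i\in U}\ell_iw_i\xi_i^2 .
$$

Thus $\xi=0$. An equilibrium is determined by the at most $\lfloor n/2\rfloor$ banks outside $U$, which proves the bound.

To attain it, take $\min\{k,\lfloor n/2\rfloor\}$ disjoint copies of the one-dealer system with no clients and $f=v$. Each copy has both zero and full payment as equilibria. Let the remaining banks be ordinary, owe only the outside creditor and hold enough cash to pay in full. ∎

*Proof of Corollary 11.* Set Splitting is NP-complete (Garey and Johnson 1979, problem SP4). Given nonempty sets $X_1,\dots,X_m\subseteq\{1,\dots,r\}$, it asks for a two-colouring in which every $X_l$ contains both colours.

Take the straight system of Proposition 9 with $N=2r$, and write $s_j$ for client $j$'s repayment fraction. Append clients that do not enter $f_1$ or $f_2$. For $j\le r$ and $l\le m$, their repayment fractions are

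$$
\alpha_j=\operatorname{clip}(2s_j-1),\qquad \beta_j=\operatorname{clip}(2s_j),
$$

$$
\alpha'_l=\operatorname{clip}\Bigl(\sum_{j\in X_l}\alpha_j\Bigr),\qquad \beta'_l=\operatorname{clip}\Bigl(1-\sum_{j\in X_l}(1-\beta_j)\Bigr).
$$

Finally append the two named banks, which pay the fractions $\frac1m\sum_l\alpha'_l$ and $\frac1m\sum_l\beta'_l$. All slopes are nonnegative, so Lemma 7 realises the enlarged system. The slopes and the weights $q_j$ have polynomially many bits, and $\eta$, $\varepsilon$ and $h_i$ need only satisfy explicit linear inequalities. The network can thus be written down in polynomial time.

Suppose an equilibrium has the first named bank at one and the second at zero. Then $\alpha'_l=1$ and $\beta'_l=0$ for every $l$. Each $X_l$ therefore contains a client with $s_j>1/2$ and a client with $s_j<1/2$. Colouring $j$ according to whether $s_j>1/2$ splits every set.

Conversely, given a splitting, choose the clients of one colour and add enough of clients $r+1,\dots,2r$ to bring their number to $r$. Proposition 9 gives a stable equilibrium in which exactly these $r$ of the original clients freeze. The appended banks respond continuously, form no cycle and do not affect the original banks, so the extended equilibrium is also stable. In it, the first named bank pays in full and the second pays nothing. ∎
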